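# Near-Optimal Logistic Regression under Distribution Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier is often fitted on one population and used on another. For linear regression with Gaussian noise, near minimax estimators are known for every source and target. We prove the corresponding result for logistic regression. It holds for every target distribution and every fixed source design with bounded logits and leverage scores below a constant times $1/\log^4 n$. When leverage is evenly spread this means $n\gtrsim d\log^4 n$, whereas maximum likelihood can need $n\gtrsim d^2$. In the same regime, one estimator attains the inverse Fisher information matrix up to a factor $1+\epsilon$, in all directions at once. The leverage condition is sharp up to the power of the logarithm. The main tool is a complex-valued stochastic EM iteration that turns binary labels into responses of a linear model, at the cost of one least squares fit.

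## 1 Introduction

A common way to build a classifier is to freeze a feature map and fit a logistic model on its output. The labels come from a *source* population, and the classifier is then applied to a *target* population whose features may be distributed quite differently. The number of features $d$ is often not much smaller than the number of labels $n$.

For real responses with Gaussian noise this problem is well understood. Lei, Hu and Lee (2021) compute an unbiased statistic from the source data and then shrink it by a linear map chosen for the target. They leave classification and last-layer fine-tuning as future work.

The obstacle is the unbiased statistic. With binary labels, the maximum likelihood estimator (MLE) can have bias of order $d/n$ in a single direction, where its standard deviation is only $1/\sqrt n$. The source risk averages over $d$ directions and hardly notices this. A target can put all its weight on the biased direction, and the MLE is then far from optimal once $d\gg\sqrt n$.

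We ask whether this quadratic barrier belongs to the problem or only to the estimator. We show that it belongs to the estimator, and we locate the true barrier up to logarithms. Our results concern well-specified models with bounded source logits, and make no distributional assumption on the features.

* **A reduction to linear regression.** If the leverage scores are at most $c/\log^4 n$, the labels can be converted into real responses that follow a linear model, up to an error that is small in every direction (Theorem 3.1).
* **The minimax risk for every target.** A concave program gives the minimax excess cross-entropy up to constants, and its solution gives a near minimax classifier. The target is arbitrary, and $d$ may exceed $n$ (Theorem 4.1).
* **The sharp constant.** One estimator has mean squared error matrix at most $1+\epsilon$ times the inverse Fisher information. It is locally minimax for all quadratic losses at once and gives asymptotically valid Wald intervals (Theorem 4.2).
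* **Necessity.** At leverage of order $1/\log n$, classification can be polynomially harder than regression, for every estimator (Theorem 5.1).

The main idea is to use a pilot estimate with *complex* values. The bias of a plug-in rule comes from the second and higher moments of the pilot's error. A real error always has a positive second moment, but all moments of a complex error can vanish.

### 1.1 Related work

**Minimax estimation under distribution shift.** Near minimaxity of linear rules in Gaussian models is studied by Donoho (1994) and Juditsky and Nemirovski (2018). Lei, Hu and Lee (2021) obtain the factor $1.25$ under covariate shift when the source and target covariances commute or the target has rank one. Pathak, Wainwright and Xiao (2024) obtain a constant factor for general ellipsoids and quadratic losses. Our concave program modifies the dual form of the linear minimax problem (Pilz, 1986). For parametric models, including logistic regression, Ge et al. (2024) show that the MLE is near minimax once $n$ exceeds a threshold depending on the dimension and on the shift. Recent work also treats nonparametric regression (Zamolodtchikov, 2026), loss tilting (Yamamoto and Wainwright, 2026) and reweighted classification (Chen and Feng, 2026).

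**Logistic regression in growing dimension.** For regular random designs, the MLE has optimal *source* risk with a nearly linear sample size (Ostrovskii and Bach, 2021; Chardon, Lerasle and Mourtada, 2024). Classical guarantees for a *single direction* need about $d^2$ samples (Portnoy, 1988; He and Shao, 2000). The closest fixed-design result we know is that of Jun et al. (2021), which assumes leverage $O(1/d)$ and hence $n\gtrsim d^2$. Mason, Jun and Jain (2022) trace this to the bias of the MLE and suggest that bias correction could bring it closer to $d$. For i.i.d. data the jackknife reaches $n\gg d^{3/2}$ (Lin et al., 2024). For Gaussian features the bias can be corrected at $n\asymp d$ (Sur and Candès, 2019). Theorem 5.1 shows that this is impossible for general designs.

**Bias removal.** Cordeiro and McCullagh (1991) and Firth (1993) remove the leading bias term. Higher-order schemes appear in Robins et al. (2008), Koltchinskii (2022), Koltchinskii and Li (2023) and Bonhomme, Jochmans and Weidner (2024). Such schemes can reach nearly linear dimension for i.i.d. data, given dimension-free bounds on high derivatives. Small leverage does not imply such bounds.

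Three ingredients of our method are borrowed. Imputing latent responses comes from stochastic EM and data augmentation (Celeux and Diebolt, 1985; Albert and Chib, 1993). Cancelling known Gaussian noise with imaginary noise comes from measurement error models (Stefanski, 1989; Novick and Stefanski, 2002). The cancellation between logistic and uniform variables is known from Bernoulli polynomials (Sun, 2007). Label noise has an unknown law, so the imaginary-noise device does not apply to it directly. To our knowledge, the iteration and coupling argument that make it apply are new.

## 2 Preliminary

**Notation and setup.** Let $\sigma(z)=1/(1+e^{-z})$. The source design $X\in\mathbb R^{n\times d}$ is fixed, with rows $x_i^\top$ and $n\ge3$. The labels are independent:
$$y_i\sim\mathrm{Bernoulli}(\sigma(\eta_i)),\qquad \eta=X\beta^*,\qquad s_i:=2y_i-1 .$$
We assume $\|\eta\|_\infty\le B$ for a known $B\ge1$, and put $\kappa=2e^{B+1}+1\le 6e^B$. The Fisher information is $H(\beta)=\sum_i\sigma'(x_i^\top\beta)x_ix_i^\top$. The largest ridge leverage score is
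$$\ell(r)=\max_i\,x_i^\top(X^\top X+r^{-2}I)^{-1}x_i .$$
If $X$ has rank $d$, then $\ell(r)\le\ell(\infty)$, and the ordinary leverage scores average to $d/n$.

The letters $c,C$ denote positive absolute constants, and $\|\cdot\|$ is the Euclidean or operator norm. We write $\mathrm i=\sqrt{-1}$. Transposes never conjugate.

**Minimax risk.** The target $p_T$ is any distribution on $\mathbb R^d$, and target labels follow the same logistic model. Let
$$\mathcal B=\{\beta:\|\beta\|\le r,\ \|X\beta\|_\infty\le B\}.$$
A classifier is a function $\hat p:\mathbb R^d\to[0,1]$ computed from the labels, possibly with randomization and with knowledge of $X,r,B,p_T$. Its worst-case excess cross-entropy and the minimax risk are
$$L_{\mathcal B}(\hat p)=\sup_{\beta^*\in\mathcal B}\mathbb E\,\mathbb E_{x\sim p_T}\mathrm{kl}\big(\sigma(x^\top\beta^*),\hat p(x)\big),\qquad R_N(\mathcal B)=\inf_{\hat p}L_{\mathcal B}(\hat p).$$
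Here $\mathrm{kl}$ is the Bernoulli relative entropy. It is convex and satisfies
$$\mathrm{kl}(p,q)\ge2(p-q)^2,\qquad \mathrm{kl}(\sigma(a),\sigma(b))\le(a-b)^2/8,\qquad \mathrm{kl}(p,\tfrac12)\le\log2. \tag{1}$$

**The meta-algorithm.**

* Step 1: Convert the labels into real responses $\tilde y\in\mathbb R^n$, without looking at the target.
* Step 2: Apply a linear regression estimator to $\tilde y$.

**Outline.** Section 3 constructs the responses. Section 4 uses them under covariate shift. Section 5 shows that a leverage condition is needed. Complete proofs are in the appendix.

## 3 From binary labels to linear responses

In this section we allow approximation error. Let $U\in\mathbb R^{n\times k}$ have orthonormal columns and rows $u_i^\top$, and let $\ell=\max_i\|u_i\|^2$. The logit vector is any $\eta\in[-B,B]^n$. We write
$$\eta=U\theta+a,\qquad \theta=U^\top\eta .$$

**Warm-up: an oracle linear model.** Define the entire function
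$$h_i(z)=z+s_i(1+e^{-s_iz}).$$
This is the working response $z+(y_i-\sigma(z))/\sigma'(z)$ of Newton's method. The oracle responses $y_i^\circ=h_i(\eta_i)$ are independent, with
$$\mathbb E y_i^\circ=\eta_i,\qquad \operatorname{Var}y_i^\circ=1/\sigma'(\eta_i)\le\kappa .$$
So they follow an exact linear model, but computing them requires $\eta$.

Suppose we use an independent pilot $\eta_i+z$ in place of $\eta_i$. With $p_i=\sigma(\eta_i)$, the bias is
$$\mathbb E h_i(\eta_i+z)-\eta_i=z+(1-p_i)(e^{-z}-1)-p_i(e^z-1)=(\tfrac12-p_i)z^2+O(|z|^3). \tag{2}$$
For a real pilot, $z^2$ is typically of order $d/n$. Along a unit vector these biases can add up to $d/\sqrt n$, which is the quadratic barrier. We therefore build a pilot for which holomorphic functions of $z$ have almost no bias.

**Algorithm.** Let $\Pi$ be the nearest-point projection of $\mathbb C$ onto the rectangle
$$\mathcal D=\{z:|\operatorname{Re}z|\le B+1,\ |\operatorname{Im}z|\le1\}.$$
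Draw independent standard logistic variables $V_i$ and independent $\Theta_i\sim\mathrm{Unif}[-\pi,\pi]$. Using the principal logarithm, set
$$\psi_i(z)=s_i\log\!\big(1+(1+e^{s_iz})e^{V_i}\big)+\mathrm i\,\Theta_i,\qquad z\in\mathcal D .$$
For real $z$, the first term is a draw of the latent logistic response with location $z$, conditioned to have sign $s_i$.

For a partition $I_1,\dots,I_M$ of $[n]$, let $S_t=\sum_{i\in I_t}u_iu_i^\top$. Call the partition *balanced* if $\|MS_t-I\|\le1/(4\kappa)$ for all $t$. Let $m=\lceil6\kappa\log n\rceil$.

1. Assign the indices independently and uniformly to $M=2m$ blocks. Repeat until the partition is balanced.
2. Starting from $\theta_0=0$, compute the complex vectors
$$\theta_t=S_t^{-1}\sum_{i\in I_t}u_i\,\psi_i\big(\Pi(u_i^\top\theta_{t-1})\big),\qquad t=1,\dots,m. \tag{3}$$
3. For $i$ in the other $m$ blocks, output $\tilde y_i=\operatorname{Re}h_i\big(\Pi(u_i^\top\theta_m)\big)$.
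4. Exchange the two halves and repeat steps 2 and 3.

**Theorem 3.1 (Linearization).** *If $\ell\le c\,e^{-8B}/\log^4n$, then for every $\eta\in[-B,B]^n$,*
$$\mathbb E\,(\tilde y-y^\circ)(\tilde y-y^\circ)^\top\ \preceq\ C\big(e^{8B}\ell\log^4n+e^{4B}\|a\|^2\big)\,I_n .$$
*The algorithm uses $O(nk^2)$ arithmetic operations and elementary function evaluations in expectation.*

The bound is on the second moment matrix. It therefore controls both bias and variance in every direction that a target could emphasize.

*Proof sketch.* At the true logit, $\psi_i(\eta_i)=\eta_i+\xi_i$, where $\xi_i$ is a standard logistic variable plus $\mathrm i\Theta_i$. This law does not depend on $\eta_i$, and all its moments vanish. So one step of (3), started at the truth, is almost unbiased for holomorphic test functions.

The later steps are themselves holomorphic wherever $\Pi$ is inactive, and can be absorbed into the test function. Hence the whole iteration, started at the truth, is almost unbiased. Unbiasedness and concentration in turn show that $\Pi$ is rarely active, and we prove the two facts by a joint induction. Finally, each step is a contraction, so starting at $0$ gives almost the same output as starting at the truth. ∎

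## 4 Covariate shift with logistic models

### 4.1 Near minimax classifier for an arbitrary target

For $Q\succeq0$ define
$$A_Q=QX^\top(I+XQX^\top)^{-1},\qquad \Gamma(Q)=Q-A_QXQ,\qquad v_Q(x)=x^\top\Gamma(Q)x .$$
In a Gaussian linear model with prior $\mathcal N(0,Q)$ and unit noise, $v_Q(x)$ is the posterior variance at $x$. Put
$$\mathcal R=\max_{Q\succeq0,\ \operatorname{Tr}Q\le r^2}\ \mathbb E_{x\sim p_T}\,\frac{v_Q(x)}{1+v_Q(x)} . \tag{4}$$
The objective is continuous and concave in $Q$ (Appendix B.1).

**Algorithm.** Let $U$ consist of the left singular vectors of $X$ with singular value at least $1/r$, and compute $\tilde y$ as in Section 3. Let $Q$ solve (4), and output
$$\hat p_{\rm MM}(x)=\omega(x)\,\sigma(x^\top A_Q\tilde y)+\frac{1-\omega(x)}2,\qquad \omega(x)=\frac1{(1+v_Q(x))^2}.$$
This is a generalized ridge regression on $\tilde y$. Its prediction is pulled toward $1/2$ at points about which the source says little.

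**Theorem 4.1 (Minimax risk with covariate shift).** *Suppose $\ell(r)\le c\,e^{-8B}/\log^4n$. Then for every target distribution $p_T$,*
$$c\,\mathcal R\ \le\ R_N(\mathcal B)\ \le\ L_{\mathcal B}(\hat p_{\rm MM})\ \le\ Ce^{4B}\,\mathcal R .$$

The target needs no density ratio, moments or bounded logits, and the sample size condition does not involve it.

**Connection to linear regression.** If $v/(1+v)$ is replaced by $v$, then (4) becomes the dual of the convex program of Lei, Hu and Lee (2021). Its value is their linear minimax risk $R_L$ for unit noise. Thus $\mathcal R\le R_L$. If $x^\top(X^\top X+r^{-2}I)^{-1}x\le1$ on the support of $p_T$, then $v_Q\le1$ there by (9) below, and $\mathcal R\ge R_L/2$. In that case classification and Gaussian regression have the same rate.

### 4.2 The sharp constant

With estimated weights in Step 2, the bound $B$ affects only the sample size condition.

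**Theorem 4.2 (Efficiency in every direction).** *Let $X$ have rank $d$, let $\epsilon\in(0,1)$, and suppose $\ell(\infty)\le c\,\epsilon^3e^{-8B}/\log^4n$. There are an estimator $\hat\beta$ and a matrix $\hat H$, computed from $(X,y,B,\epsilon)$ in $O(nd^2)$ expected operations, with the following properties.*

*(a) Whenever $\|X\beta^*\|_\infty\le B$,*
$$\mathbb E\,(\hat\beta-\beta^*)(\hat\beta-\beta^*)^\top\preceq(1+C\epsilon)\,H(\beta^*)^{-1}.$$

*(b) Along any sequence of such problems with $\epsilon\to0$, and for any deterministic vectors $v\ne0$,*
$$\frac{v^\top(\hat\beta-\beta^*)}{(v^\top\hat H^{-1}v)^{1/2}}\ \xrightarrow{d}\ \mathcal N(0,1).$$

*(c) Conversely, if $\|X\beta_0\|_\infty\le B-\epsilon$, then for every $\Sigma_T\succeq0$ and every estimator $\bar\beta$,*
$$\sup_{\|X(\beta^*-\beta_0)\|_\infty\le\epsilon}\mathbb E\,\|\Sigma_T^{1/2}(\bar\beta-\beta^*)\|^2\ \ge\ (1-C\epsilon)\operatorname{Tr}\big(\Sigma_TH(\beta_0)^{-1}\big).$$

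For fixed $B$ and $\ell(\infty)=O(d/n)$, the classical efficiency bound is therefore attained as soon as $n/(d\log^4n)\to\infty$. The logits may also grow. If $B=O(\sqrt{\log n})$, as for sub-Gaussian features with constant signal strength, then $n\ge d\,e^{O(\sqrt{\log n})}$ suffices.

## 5 Lower bound with larger leverage

Consider a grouped design in the spirit of Neyman and Scott (1948). Each standard basis vector of $\mathbb R^d$ appears $k$ times, so $n=kd$ and $\ell(r)\le\ell(\infty)=1/k$. Take $r=\sqrt d$ and $B=1$. Let the target be the point mass at $(1/d,\dots,1/d)$.

**Theorem 5.1.** *If $k\ge2$ is even and $d\ge16e^{7(k+1)}$, then*
$$\mathcal R\le1/n\qquad\text{and}\qquad R_N(\mathcal B)\ge c\,e^{-7(k+1)} .$$

Taking $d=\lceil e^{14(k+1)}\rceil$ gives leverage $O(1/\log n)$ and $R_N(\mathcal B)\ge c\sqrt n\,\mathcal R$. So the exponent $4$ in Theorem 4.1 cannot be replaced by any number below $1$.

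**Remark 5.2 (Comparison with maximum likelihood).** In this design the MLE consists of the empirical logits of the groups. After clipping, each has the classical bias $\sinh(\beta_j^*)/k+O(k^{-2})$ (Cordeiro and McCullagh, 1991). At $\beta^*=(1,\dots,1)$ its squared bias on the target has order $(d/n)^2$. For $k\ge C\log^4n$ our risk is $O(1/n)$, which is smaller by a factor of order $d^2/n$.

## 6 Conclusion

We reduced logistic regression under covariate shift to linear regression for all designs with polylogarithmically small leverage. The reduction gives the minimax rate for every target, and the sharp local constant for every quadratic loss. Some logarithmic leverage condition is necessary.

The right power of the logarithm lies between $1$ and $4$ and remains open. We have not optimized the exponential dependence on $B$ or tested the algorithm numerically. Extending the construction to softmax models is a natural next step.

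## Appendix A. Omitted proof for the linear responses

We use two standard results.

**Poincaré inequality** (Bobkov, 1999; Ledoux, 2001). Under any finite product of standard logistic and $\mathrm{Unif}[-\pi,\pi]$ laws, every real $L$-Lipschitz function $f$ satisfies
$$\operatorname{Var}f\le C\,\mathbb E\|\nabla f\|^2,\qquad \mathbb P(|f-\mathbb Ef|\ge t)\le Ce^{-t/(CL)}. \tag{5}$$
For complex $f$ we apply this to the real and imaginary parts.

**Matrix Chernoff bound** (Tropp, 2012). Let $Z_i$ be independent $k\times k$ matrices with $0\preceq Z_i\preceq bI$ and $\sum_i\mathbb EZ_i=I$. Then for $\gamma\in(0,1)$,
$$\mathbb P\big(\|\textstyle\sum_iZ_i-I\|>\gamma\big)\le2k\,e^{-\gamma^2/(3b)} .$$

### A.1 One observation

Let $\xi_i=\psi_i(\eta_i)-\eta_i$, and write $\xi_i=\varepsilon_i+\mathrm i\Theta_i$. These variables are independent across $i$.

**Lemma A.1.**

*(a) $\varepsilon_i$ is standard logistic and independent of $\Theta_i$.*

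*(b) $\psi_i$ is holomorphic near $\mathcal D$ and $(1-1/\kappa)$-Lipschitz on $\mathcal D$.*

*(c) For fixed $\eta_i$ and $z\in\mathcal D$, the value $\psi_i(z)$ is a deterministic, $\kappa$-Lipschitz function of $\xi_i$.*

*Proof.* We drop the index $i$.

(a) The variable $\eta+\varepsilon=s\log(1+(1+e^{s\eta})e^V)$ has sign $s$ and does not involve $\Theta$. Recall that $\mathbb P(e^V>x)=1/(1+x)$ for $x>0$. For $b\in\{\pm1\}$ and $t>0$,
$$\mathbb P\big(b(\eta+\varepsilon)>t\big)=\sigma(b\eta)\,\frac{1+e^{b\eta}}{e^{b\eta}+e^t}=\sigma(b\eta-t).$$
These are the tails of a logistic variable with location $\eta$.

(b) For $|\operatorname{Im}z|<\pi/2$ the argument of the logarithm has positive real part, so $\psi$ is holomorphic there. We have $\psi'(z)=w/(1+w)$ with $w=e^{sz}\sigma(V)$. On $\mathcal D$ we have $|w|\le e^{B+1}$, and $\operatorname{Re}w\ge|w|/2$ because $\cos1>1/2$. Hence $|1+w|\ge|w|+1/2$, and
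$$|\psi'(z)|\le\frac{2|w|}{2|w|+1}\le1-\frac1\kappa .$$
The Lipschitz bound follows because $\mathcal D$ is convex.

(c) We have $s=\operatorname{sign}(\eta+\varepsilon)$. Eliminating $V$ gives
$$\psi(z)=s\log\big(1+\alpha\,(e^{|\eta+\varepsilon|}-1)\big)+\mathrm i\Theta,\qquad \alpha=\frac{1+e^{sz}}{1+e^{s\eta}} .$$
This is continuous in $\varepsilon$, including at $\varepsilon=-\eta$, where the logarithm vanishes. Elsewhere its derivative in $\varepsilon$ is $\alpha/(\lambda+(1-\lambda)\alpha)$, with $\lambda=e^{-|\eta+\varepsilon|}$. Since $\operatorname{Re}\alpha\ge|\alpha|/2$, the denominator has modulus at least $\min(1,|\alpha|/2)$. The derivative therefore has modulus at most $\max(|\alpha|,2)\le1+e^{B+1}$. The derivative in $\Theta$ has modulus $1$, and $2+e^{B+1}\le\kappa$. ∎

**Lemma A.2 (Approximate mean value property).** *Let $G:\mathbb C\to\mathbb C$ be measurable, with $|G(\zeta)|\le|\zeta|$ everywhere. If $G$ is holomorphic on $\{|\zeta|<\rho\}$ for some $\rho\ge4$, then $|\mathbb EG(\xi_i)|\le Ce^{-\rho/10}$.*

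*Proof.* For real $t$ with $0<|t|<1$,
$$\mathbb Ee^{t\xi_i}=\frac{\pi t}{\sin\pi t}\cdot\frac{\sin\pi t}{\pi t}=1 .$$
Also $\mathbb Ee^{|\xi_i|/2}\le C$. So $\mathbb E\xi_i^j=0$ for all $j\ge1$.

Let $T$ be the Taylor polynomial of $G$ at $0$ of degree $D=\lfloor\rho/4\rfloor$. Since $G(0)=0$, we have $\mathbb ET(\xi_i)=0$. By Cauchy's estimate, the $j$-th Taylor coefficient has modulus at most $\rho^{1-j}$. Hence $|G-T|\le\rho2^{-D}$ on $\{|\zeta|\le\rho/2\}$.

For every $\zeta$ and $j\le D$ we have $(|\zeta|/\rho)^j\le e^{|\zeta|/4}$, so $|G(\zeta)-T(\zeta)|\le2\rho^2e^{|\zeta|/4}$. Splitting at $|\xi_i|=\rho/2$ gives
$$|\mathbb EG(\xi_i)|\le\rho2^{-D}+2\rho^2e^{-\rho/8}\,\mathbb Ee^{|\xi_i|/2}\le Ce^{-\rho/10}.\qquad∎$$

### A.2 The pilot

Assume $k\ge1$, so that $\ell\ge k/n\ge1/n$. We allow any number of blocks $M\ge m$ satisfying
$$M\kappa^3\ell\log^2n\le c_0, \tag{6}$$
where $c_0$ is a small absolute constant. This forces $n\ge M\kappa^3/c_0$ and $Mk\le n$.

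Apply the matrix Chernoff bound with $b=M\ell$ to each block. A uniform assignment is unbalanced with probability at most $2kM\exp(-1/(48\kappa^2M\ell))\le1/2$. So finding a balanced partition and running (3) cost $O(nk^2+Mk^3)=O(nk^2)$ operations in expectation.

Let $\mathcal F$ be the class of $1$-Lipschitz functions $f:\mathbb C\to\mathbb C$ that vanish at $0$ and are holomorphic on the open unit disc. For a large absolute constant $C_1$, set
$$q=1-\frac1{2\kappa},\qquad \Lambda=2\sqrt{M\kappa^3},\qquad \tau=C_1\Lambda\sqrt\ell\,\log n .$$
We choose $c_0$ after $C_1$, so that $\tau\le1/2$.

**Lemma A.3.** *Assume (6) and fix a balanced partition. There is a random vector $\delta\in\mathbb C^k$ such that:*

*(a) $\delta$ is a $\Lambda$-Lipschitz function of $(\xi_i)_{i\in I_1\cup\dots\cup I_m}$;*

*(b) $|\mathbb Ef(u_i^\top\delta)|\le n^{-2}$ for all $f\in\mathcal F$ and $i\in[n]$;*

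*(c) $\mathbb P(\max_{i\in[n]}|u_i^\top\delta|>\tau)\le n^{-5}$;*

*(d) $\|U\theta_m-\eta-U\delta\|\le n^{-1}+\|a\|+2\sqrt{2M}\sum_{t=1}^mq^{m-t}\|a_{I_t}\|$.*

*Proof.* Let $U_t$ be the submatrix of $U$ with rows in $I_t$, and let $P_t=S_t^{-1}U_t^\top$. Balance gives
$$\|S_t^{-1}\|\le2M,\qquad \|P_t\|\le\sqrt{2M},\qquad \|P_t\|\,\|U_t\|\le1+\frac1{2\kappa}.$$

*Step 1: the iteration started at the truth.* Define random maps on $\mathbb C^k$ by
$$F_t(z)=P_t\Big(\psi_i\big(\Pi(\eta_i+u_i^\top z)\big)-\eta_i\Big)_{i\in I_t}.$$
The projection $\Pi$ is $1$-Lipschitz. By Lemma A.1, $F_t$ is therefore $q$-Lipschitz in $z$ and $\sqrt{2M}\kappa$-Lipschitz in $\xi_{I_t}$. Put $\delta_0=0$, $\delta_t=F_t(\delta_{t-1})$ and $\delta=\delta_m$.

Relabel the indices of $I_1,\dots,I_m$ as $1,\dots,N$, block after block. For $0\le j\le N$, define $\delta_t^{(j)}$ by the same recursion, but with the entries $i\le j$ of the vector in $F_t$ replaced by $0$. Then $\delta_t^{(0)}=\delta_t$ and $\delta_t^{(N)}=0$. Moreover $\delta_t^{(j)}$ depends only on $\xi_{j+1},\dots,\xi_N$.

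Changing $\xi$ to $\xi'$ changes any $\delta_t^{(j)}$ by at most
$$\sqrt{2M}\,\kappa\sum_{b\le t}q^{t-b}\|\xi_{I_b}-\xi'_{I_b}\|\le\Lambda\|\xi-\xi'\|,$$
by Cauchy–Schwarz and $\sum_{b\ge0}q^{2b}\le2\kappa$. In particular (a) holds.

*Step 2: small bias implies small errors.* We will prove, by downward induction on $j$, that
$$|\mathbb Ef(u_i^\top\delta_t^{(j)})|\le(N-j)\,n^{-3}\qquad\text{for all }f\in\mathcal F,\ i\in[n],\ t\le m. \tag{7}$$
This is trivial for $j=N$. Suppose it holds for $j$. Taking $f(z)=z$ shows that $u_i^\top\delta_t^{(j)}$ has mean of modulus at most $n^{-2}\le\tau/2$. This variable is $\Lambda\sqrt\ell$-Lipschitz in $\xi$. By (5) and a union bound over at most $n^2$ pairs $(i,t)$, the event
$$\mathcal G_j=\big\{|u_i^\top\delta_t^{(j)}|\le\tau\ \text{ for all }i\in[n],\ t\le m\big\}$$
has probability at least $1-n^{-5}$, provided $C_1$ is large.

*Step 3: small errors imply small bias.* Suppose (7) holds for some $j\ge1$, and let $I_b$ be the block containing $j$. For $t<b$, both $\delta_t^{(j)}$ and $\delta_t^{(j-1)}$ are zero. Since block $b$ then receives the input $0$,
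$$\delta_b^{(j-1)}=\delta_b^{(j)}+\xi_j\,S_b^{-1}u_j .$$
For $t\ge b$ and $\zeta\in\mathbb C$, define
$$z_t(\zeta)=F_t\circ\dots\circ F_{b+1}\big(\delta_b^{(j)}+\zeta S_b^{-1}u_j\big).$$
Then $z_t(0)=\delta_t^{(j)}$ and $z_t(\xi_j)=\delta_t^{(j-1)}$. The functions $z_t(\cdot)$ and the event $\mathcal G_j$ are determined by $\xi_{j+1},\dots,\xi_N$, so they are independent of $\xi_j$. Because each $F_t$ is a contraction,
$$|u_i^\top(z_t(\zeta)-z_t(0))|\le2M\ell\,|\zeta|\le|\zeta|\qquad\text{for all }i\in[n].$$

Let $\rho=1/(4M\ell)$. On $\mathcal G_j$, for $|\zeta|<\rho$, we get $|u_i^\top z_t(\zeta)|<\tau+1/2\le1$ for all $i$ and all $t\ge b$. Every argument of $\Pi$ then lies in the interior of $\mathcal D$, where $\Pi$ is the identity. So on $\mathcal G_j$, each $z_t$ is holomorphic on $\{|\zeta|<\rho\}$.

Fix $f\in\mathcal F$, $i$ and $t\ge b$, and let $G(\zeta)=f(u_i^\top z_t(\zeta))-f(u_i^\top z_t(0))$. We always have $|G(\zeta)|\le|\zeta|$. Condition on $\xi_{j+1},\dots,\xi_N$ and apply Lemma A.2 on $\mathcal G_j$. This gives
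$$|\mathbb EG(\xi_j)|\le Ce^{-\rho/10}+n^{-5}\,\mathbb E|\xi_j|\le n^{-3},$$
because $\rho\ge\log^2n/(4c_0)$ by (6). Hence (7) holds for $j-1$, which completes the induction. Now (7) at $j=0$ gives (b), and Step 2 at $j=0$ gives (c).

*Step 4: forgetting the starting point.* Let $\Delta_t=\theta_t-\theta-\delta_t$. Since $P_t\eta_{I_t}=\theta+P_ta_{I_t}$,
$$\Delta_t=P_t\Big(\psi_i\big(\Pi(u_i^\top\theta_{t-1})\big)-\psi_i\big(\Pi(\eta_i+u_i^\top\delta_{t-1})\big)\Big)_{i\in I_t}+P_ta_{I_t}.$$
The two arguments of $\Pi$ differ by $u_i^\top\Delta_{t-1}-a_i$. Therefore
$$\|\Delta_t\|\le q\|\Delta_{t-1}\|+2\sqrt{2M}\,\|a_{I_t}\| .$$
Also $q^m\|\Delta_0\|\le n^{-3}B\sqrt n\le n^{-1}$. As $U\theta_m-\eta-U\delta=U\Delta_m-a$, part (d) follows. ∎

### A.3 Proof of Theorem 3.1

On $\mathcal D$ we have $|h_i'(z)|=|1-e^{-s_iz}|\le\kappa$, so $h_i\circ\Pi$ is $\kappa$-Lipschitz. If $U$ has no columns, then $\tilde y_i=h_i(0)$ and $\|\tilde y-y^\circ\|\le\kappa\|a\|$, which proves the theorem in that case.

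Otherwise (6) holds with $M=2m$, and
$$\Lambda^2\le C\kappa^4\log n,\qquad \tau^2\le C\kappa^4\ell\log^3n .$$
Let $J=I_{m+1}\cup\dots\cup I_{2m}$, and fix a unit vector $v\in\mathbb R^n$. By symmetry between the two halves, it suffices to bound the second moment of $\sum_{i\in J}v_i(\tilde y_i-y_i^\circ)$. With $\delta$ from Lemma A.3, put
$$\bar y_i=\operatorname{Re}h_i\big(\Pi(\eta_i+u_i^\top\delta)\big),\qquad i\in J .$$

*Comparing $\tilde y$ with $\bar y$.* The partition is a uniform assignment conditioned on an event of probability at least $1/2$. So $\mathbb E\|a_{I_t}\|^2\le2\|a\|^2/M$. Lemma A.3(d) and Minkowski's inequality give
$$\big(\mathbb E\|\tilde y_J-\bar y_J\|^2\big)^{1/2}\le\kappa\,(n^{-1}+9\kappa\|a\|).$$

*Comparing $\bar y$ with $y^\circ$.* Fix the partition. The labels in $J$ are independent of $\delta$. Define the deterministic functions
$$g_i(z)=\mathbb E\,h_i(\Pi(\eta_i+z))-\eta_i .$$
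They satisfy $g_i/\kappa\in\mathcal F$. On the unit disc, (2) gives
$$|g_i'(z)|=|(1-p_i)(1-e^{-z})+p_i(1-e^z)|\le e^{|z|}-1 .$$
Given $\delta$, the differences $\bar y_i-y_i^\circ$ for $i\in J$ are independent. They have means $\operatorname{Re}g_i(u_i^\top\delta)$ and are bounded by $\kappa|u_i^\top\delta|$. Hence, with $Z=\sum_{i\in J}v_i\operatorname{Re}g_i(u_i^\top\delta)$,
$$\mathbb E\Big(\sum_{i\in J}v_i(\bar y_i-y_i^\circ)\Big)^2\le\kappa^2\max_i\mathbb E|u_i^\top\delta|^2+(\mathbb EZ)^2+\operatorname{Var}Z .$$
We bound the three terms in turn.

* By (5) and Lemma A.3(a,b), $\mathbb E|u_i^\top\delta|^2\le n^{-4}+C\Lambda^2\ell$.
* By Lemma A.3(b), $|\mathbb EZ|\le\kappa n^{-2}\|v\|_1\le\kappa n^{-3/2}$.
* Since $U$ is an isometry, $Z$ is $\kappa\Lambda$-Lipschitz in $\xi$. Wherever $\max_i|u_i^\top\delta|\le\tau$, the bound on $g_i'$ improves this to $\|\nabla Z\|\le2\tau\Lambda$. By (5) and Lemma A.3(c), $\operatorname{Var}Z\le C\Lambda^2(\tau^2+\kappa^2n^{-5})$.

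Since $\ell\ge1/n$, the two comparisons together contribute at most $C(\kappa^8\ell\log^4n+\kappa^4\|a\|^2)$. ∎

## Appendix B. Omitted proof with covariate shift

### B.1 Proof of Theorem 4.1

Completing the square shows that, for every $A\in\mathbb R^{d\times n}$,
$$(I-AX)Q(I-AX)^\top+AA^\top=\Gamma(Q)+(A-A_Q)(I+XQX^\top)(A-A_Q)^\top. \tag{8}$$
Thus $v_Q(x)$ is a minimum of nondecreasing affine functions of $Q$, and so is concave and nondecreasing. The function $\varphi(v)=v/(1+v)$ is bounded, concave and increasing. So the objective in (4) is concave, and it is continuous by dominated convergence.

For feasible $Q$, taking $A=0$ in (8) and using $Q\preceq r^2I$ give
$$\Gamma(Q)\preceq Q,\qquad \Gamma(Q)\preceq\Gamma(r^2I)=(X^\top X+r^{-2}I)^{-1}. \tag{9}$$
From now on $Q$ is a maximizer of (4). Write $\Gamma=\Gamma(Q)$, $v=v_Q$ and $K=I-A_QX$. By (8),
$$v(x)=x^\top KQK^\top x+\|A_Q^\top x\|^2 .$$

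**Upper bound.** Each retained singular value $\varsigma$ satisfies $\varsigma^2/(\varsigma^2+r^{-2})\ge1/2$, so $\ell\le2\ell(r)$. The discarded ones are below $1/r$, so $\|a\|\le1$. Theorem 3.1 and $\operatorname{Var}y_i^\circ\le\kappa$ then give
$$\mathbb E(\tilde y-X\beta^*)(\tilde y-X\beta^*)^\top\preceq C\kappa^4I .$$

The matrices $Q_t=(1-t)Q+t\beta^*\beta^{*\top}$ are feasible for $t\in[0,1]$. Apply (8) to $Q_t$ with $A=A_Q$. Its last term is $O(t^2)$, so
$$\frac{d}{dt}\Big|_{t=0}v_{Q_t}(x)=(x^\top K\beta^*)^2-x^\top KQK^\top x .$$
The function $t\mapsto\varphi(v_{Q_t}(x))$ is concave with values in $[0,1]$. Its difference quotients at $0$ are at least $-1$ and increase as $t\downarrow0$. By monotone convergence we may differentiate under $\mathbb E_x$. Since $\varphi'(v(x))=\omega(x)$ and $\omega v\le\varphi(v)$, optimality of $Q$ yields
$$\mathbb E_x\,\omega(x)(x^\top K\beta^*)^2\le\mathbb E_x\,\omega(x)v(x)\le\mathcal R .$$

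Now $x^\top(A_Q\tilde y-\beta^*)=x^\top A_Q(\tilde y-X\beta^*)-x^\top K\beta^*$. Convexity of $\mathrm{kl}$ and (1) bound the risk at $\beta^*$ by
$$\mathbb E_x\Big[\frac{\omega(x)}4\big(C\kappa^4v(x)+(x^\top K\beta^*)^2\big)+(1-\omega(x))\log2\Big].$$
Since $1-\omega\le2\varphi(v)$, this is at most $C\kappa^4\mathcal R$.

**Lower bound.** Let $\beta^*=\frac15\Gamma^{1/2}g$ with $g\sim\mathcal N(0,I)$. By (9),
$$\operatorname{Tr}\Gamma\le r^2,\qquad x_i^\top\Gamma x_i\le\ell(r),\qquad X\Gamma X^\top\preceq I .$$
Markov's inequality and a Gaussian tail bound give
$$\mathbb P(\beta^*\notin\mathcal B)\le\tfrac1{25}+2ne^{-25/(2\ell(r))}\le0.08 .$$

Fix a classifier $\hat p$ and a point $x$ with $v(x)>0$. Let $b=\Gamma^{1/2}x/\sqrt{v(x)}$, a unit vector, and let $t=b^\top g$. Then $t\sim\mathcal N(0,1)$ and $x^\top\beta^*=t\sqrt{v(x)}/5$. Consider the event
$$\mathcal E_x=\big\{|t|\ge\tfrac12,\ \ t\,(\hat p(x)-\tfrac12)\le0\big\}.$$
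Suppose the labels were generated from $\frac15\Gamma^{1/2}(g-tb)$ instead. Then $\hat p(x)$ would be independent of $t$, and $\mathcal E_x$ would have probability at least $\mathbb P(t\ge1/2)>0.3$.

By (1), the relative entropy between the two joint laws of $(g,y)$ is at most $\|X\Gamma^{1/2}b\|^2/200\le1/200$. By Pinsker's inequality their total variation distance is at most $0.05$. So under the original law,
$$\mathbb P\big(\mathcal E_x\cap\{\beta^*\in\mathcal B\}\big)\ge0.17 .$$
On $\mathcal E_x$, (1) gives
$$\mathrm{kl}\big(\sigma(x^\top\beta^*),\hat p(x)\big)\ge2\Big(\sigma\big(\sqrt{v(x)}/10\big)-\tfrac12\Big)^2\ge c\,\varphi(v(x)).$$
The worst-case risk over $\mathcal B$ is at least the expected loss restricted to $\{\beta^*\in\mathcal B\}$. Integrating over $x\sim p_T$ gives $L_{\mathcal B}(\hat p)\ge c\mathcal R$. ∎

### B.2 Proof of Theorem 4.2

All claims are invariant under invertible linear changes of the parameter. So we take $X=U$, $\beta^*=\theta$, $a=0$ and $\ell=\ell(\infty)$. Write $H=H(\beta^*)$. On $[-B-1,B+1]$ we have $1/\kappa\le\sigma'\le1/4$, and $|(\log\sigma')'|\le1$ everywhere. In particular $I/\kappa\preceq H\preceq I/4$.

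**The estimator.** Let $M=\lceil m\kappa/\epsilon\rceil$. The hypothesis implies (6) and $\tau+1/n\le\epsilon$. Fix a balanced partition into $M$ blocks and run (3) on the first $m$ of them. Let $J$ be the union of the other blocks, and define
$$\hat W=\operatorname{diag}\big(\sigma'(\operatorname{Re}\Pi(u_i^\top\theta_m))\big)_{i\in J},\qquad W=\operatorname{diag}(\sigma'(\eta_i))_{i\in J}.$$
Since $\sum_{t\le m}S_t\preceq(2\epsilon/\kappa)I$, we have
$$U_J^\top U_J\succeq I/2,\qquad U_J^\top WU_J\succeq(1-\epsilon/2)H .$$
So the design $U_J$ has leverage at most $2\ell$. Apply Theorem 3.1, with fresh randomness, to an orthonormal basis of its column space. It gives $\tilde y\in\mathbb R^J$, independent of $\hat W$, with
$$\mathbb E(\tilde y-y_J^\circ)(\tilde y-y_J^\circ)^\top\preceq\epsilon^2I\preceq\epsilon^2W^{-1}. \tag{10}$$
Set
$$\hat H=U_J^\top\hat WU_J,\qquad A=\hat H^{-1}U_J^\top\hat W,\qquad \hat\beta=A\tilde y .$$
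Then $\hat\beta-\beta^*=A(\tilde y-\eta_J)$ and $A\hat W^{-1}A^\top=\hat H^{-1}$. We always have $I/(2\kappa)\preceq\hat H\preceq I/4$.

**(a)** By (10) and Minkowski's inequality, the second moment matrix of $\hat\beta-\beta^*$ given $\hat W$ is at most $(1+\epsilon)^2AW^{-1}A^\top$.

By Lemma A.3(c,d), the event $\mathcal E=\{e^{-\epsilon}W\preceq\hat W\preceq e^\epsilon W\}$ has probability at least $1-n^{-5}$. On $\mathcal E$,
$$AW^{-1}A^\top\preceq e^\epsilon\hat H^{-1}\preceq e^{2\epsilon}(1-\epsilon/2)^{-1}H^{-1}.$$
Off $\mathcal E$ we still have $AW^{-1}A^\top\preceq\kappa\hat H^{-1}\preceq\kappa^2H^{-1}$. Since $\kappa^2n^{-5}\le\epsilon$, part (a) follows.

**(b)** Take $\|v\|=1$ and condition on $\hat W$, on the event $\mathcal E$. Let $b=A^\top v$. Then
$$v^\top(\hat\beta-\beta^*)=b^\top(y_J^\circ-\eta_J)+b^\top(\tilde y-y_J^\circ).$$
The first term is a sum of independent centered variables. Since $|b_i|\le\kappa\sqrt\ell$ and $|y_i^\circ-\eta_i|\le\kappa$, each is bounded by $\kappa^2\sqrt\ell\le\epsilon$. The total variance $b^\top W^{-1}b$ is within a factor $e^{\epsilon}$ of $v^\top\hat H^{-1}v\ge4$. By (10), the second term has second moment at most $\epsilon^2b^\top W^{-1}b$.

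As $\epsilon\to0$ we have $n\to\infty$, so $\mathbb P(\mathcal E)\to1$. The Berry–Esseen theorem and Slutsky's lemma give (b).

**(c)** We use the matrix van Trees inequality (see Gill and Levit, 1995). Let $\varrho$ be a prior density with $\sqrt\varrho$ Lipschitz and compactly supported, and let $\mathcal J=4\int\nabla\sqrt\varrho\,(\nabla\sqrt\varrho)^\top$. Then for $\beta^*\sim\varrho$ and every estimator,
$$\mathbb E(\bar\beta-\beta^*)(\bar\beta-\beta^*)^\top\succeq\big(\mathbb EH(\beta^*)+\mathcal J\big)^{-1}.$$

Let $\phi$ be the density of $\mathcal N(\beta_0,(\kappa/\epsilon)I)$, and take $\varrho\propto\chi^2\phi$ with
$$\chi(\beta)=\min\big\{1,\ (2-2\|U(\beta-\beta_0)\|_\infty/\epsilon)_+\big\}.$$
Under $\phi$, the probability that $\chi<1$ is at most $2n\exp(-\epsilon^3/(8\kappa\ell))\le1/2$. So $\int\chi^2\phi\ge1/2$. Also $\|\nabla\chi\|^2\le4\ell/\epsilon^2$. The product rule gives
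$$\mathcal J\preceq\big(64\ell/\epsilon^2+4\epsilon/\kappa\big)I\preceq5\epsilon H(\beta_0).$$
The prior is supported on the neighborhood in (c), where $H(\beta)\preceq e^\epsilon H(\beta_0)$. Taking the trace against $\Sigma_T$ proves (c). ∎

## Appendix C. Omitted proof for the lower bound

*Proof of Theorem 5.1.* Let $x=(1/d,\dots,1/d)$. By (9), $\mathcal R\le x^\top(X^\top X)^{-1}x=1/n$.

For the lower bound we match moments, following the method of Lepski, Nemirovski and Spokoiny (1999). Let $K=k+1$, which is odd. Let $f(t)=\log\frac{1+t}{1-t}$, so that $\sigma(f(t))=(1+t)/2$. For $0\le j\le K$ let $t_j=j/(3K)$; then $f(t_j)\in[0,1]$.

Let $\nu_0$ put mass $2^{1-K}\binom Kj$ on $f(t_j)$ for each even $j$, and let $\nu_1$ do the same for each odd $j$. Both product priors $\nu_b^{\otimes d}$ are supported on $\mathcal B$. The probability of any label pattern in one group is a polynomial of degree at most $k$ in $t$, so its $K$-th finite difference vanishes. Hence the two priors give exactly the same law to the labels.

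Let $\mu_b$ be the mean of $\nu_b$. Because $K$ is odd,
$$f^{(K)}(t)=(K-1)!\,\big[(1+t)^{-K}+(1-t)^{-K}\big]\ge(K-1)!\qquad\text{on }[0,1/3].$$
The mean value theorem for finite differences gives
$$\Delta:=|\mu_1-\mu_0|\ge2^{1-K}(3K)^{-K}(K-1)!\ge(12e)^{-K}\ge e^{-7K/2}.$$

Under $\nu_b^{\otimes d}$, the target logit $x^\top\beta^*$ has mean $\mu_b$ and variance at most $1/(4d)$. By Chebyshev's inequality it lies within $\Delta/4$ of $\mu_b$ with probability at least $1-4/(d\Delta^2)\ge3/4$.

The prediction $\hat p(x)$ has the same law under both priors. So for some $b$, with probability at least $1/2$, the value $\sigma((\mu_0+\mu_1)/2)$ lies weakly between $\hat p(x)$ and $\sigma(\mu_b)$. Under that prior, with probability at least $1/4$,
$$|\hat p(x)-\sigma(x^\top\beta^*)|\ge\sigma'(1)\,\Delta/4 .$$
By (1), $R_N(\mathcal B)\ge c\Delta^2\ge c\,e^{-7(k+1)}$. ∎
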